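\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\PBD}{\mathrm{PBD}}
\newcommand{\BIBD}{\mathrm{BIBD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\PG}{PG}

\title{\textbf{\Large Compressed sensing with combinatorial designs:\\ real signals can escape the square-root bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
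\maketitle

\begin{abstract}
\noindent
In \textit{Compressed sensing with combinatorial designs: theory and simulations}, Bryant, Colbourn, Horsley and \'O Cath\'ain showed that a matrix with $n$ rows, built from Hadamard matrices and a design with blocks of similar sizes, fails to recover some complex vector of sparsity $O(\sqrt n)$. We show that this obstruction can be removed for real signals. Take any pairwise balanced design of index $1$ whose blocks have size $n^{o(1)}$ and whose replication numbers all equal the same power of $2$. We find, in deterministic polynomial time, complex Hadamard matrices for which $\ell_1$-minimisation recovers every real vector of sparsity $n^{1-o(1)}$. The same holds for infinite families of Steiner equiangular tight frames. In contrast, on such designs with blocks of size at least $3$, real Hadamard matrices and Fourier matrices fail on a real vector of sparsity $O(\sqrt n\log n)$.
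\end{abstract}

\section{Overview}

Cand\`es, Romberg and Tao \cite{CRT} and Donoho \cite{Donoho} showed in 2006 that a sparse signal can be reconstructed from few linear measurements by minimising the $\ell_1$-norm. When $N/n$ is bounded, a random $n\times N$ matrix recovers all vectors of sparsity proportional to $n$. Arguments based on the coherence of a matrix with $N\ge 2n$ reach only sparsity $O(\sqrt n)$.

Equiangular tight frames (ETFs) have the least possible coherence. Fickus, Mixon and Tremain \cite{FMT} built them from Steiner systems and Hadamard matrices, and Bryant and \'O Cath\'ain \cite{BO} adapted the method to pairwise balanced designs. These matrices are the standard evidence that the coherence bound can be tight, because they have sets of $O(\sqrt n)$ dependent columns \cite{BFMW,FMT}. For designs with blocks of similar sizes, Bryant, Colbourn, Horsley and \'O Cath\'ain \cite[Theorem 10]{BCHO} placed the threshold for recovering all sparse vectors between $\frac14\sqrt n$ and $\sqrt{2n}$, whichever Hadamard matrices are used.

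The dependencies behind the upper bound have complex coefficients in general. We ask what happens when the signal is known to be real, and find that the choice of Hadamard matrices then changes the exponent. Our designs have $n$ blocks, each of size between $2$ and $k$, and every point lies in exactly $r$ blocks. We prove the following.

\begin{enumerate}
\item In Section \ref{upperSec} we show that the Hadamard matrices used in \cite{BCHO} gain little from real signals. If all blocks have size at least $3$, then real Hadamard matrices and Fourier matrices, with any row phases, give a real null vector of sparsity $O(\sqrt n\log n)$.

\item In Sections \ref{twistSec} and \ref{buildSec} we identify a property of Hadamard matrices that rules out such null vectors, and construct matrices with this property whose orders are powers of $2$.

\item In Section \ref{mainSec} we obtain the main result, Theorem \ref{main}. If $r$ is a power of $2$ and $k=n^{o(1)}$, then Hadamard matrices can be found in deterministic polynomial time for which the construction of \cite{BO} recovers \emph{every} real vector of sparsity $n/L$, where $L=n^{o(1)}$. Noise is amplified by a factor of at most $L$. For bounded $k$ we have $L=\exp(O((\log\log n)^4))$. The same conclusions hold for Steiner ETFs when $r+1$ is a power of $2$.
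\end{enumerate}

As far as we know, the best earlier guarantee for these matrices that covers all real signals of a given sparsity is the coherence bound. Much larger sparsities are known for random signals \cite{Tropp08}. For other deterministic matrices, Bourgain et al.\ \cite{BDFKK} proved the restricted isometry property (RIP) at sparsity $n^{1/2+\epsilon}$ for a small $\epsilon>0$, and K\"ummerle and Mixon \cite{KM} recently reached $n^{2/3-o(1)}$. We prove recovery, which is weaker than the RIP. Deterministic recovery at linear or almost linear sparsity is known for matrices built from expanders \cite{BGIKS,GLR}, but those matrices are not equiangular. We know of no earlier deterministic family of ETFs with $N\ge3n$ that is proved to recover all real vectors of sparsity $n^{1-o(1)}$.

The idea is to use Hadamard matrices whose imaginary parts have small rank. The contributions of different points to the imaginary part of the measurements can then be separated, so each point in effect has some measurements to itself. These control the points at which the signal has few non-zero entries. There are few other points, and they are controlled by the blocks that contain just one of them.

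\section{Preliminaries}

A \emph{Hadamard matrix of order $\rho$} is a $\rho\times\rho$ complex matrix $H$ with entries of magnitude $1$ such that $\rho^{-1/2}H$ is unitary. We call $\rho^{-1/2}H$ a \emph{scaled} Hadamard matrix. Real and imaginary parts of matrices are taken entrywise. A vector is \emph{$t$-sparse} if it has at most $t$ non-zero entries, and $u_S$ is the vector that agrees with $u$ on $S$ and vanishes elsewhere. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\log$ for the logarithm to base $2$.

A $\PBD(v,K,1)$ consists of $v$ points and a family of blocks, with sizes in $K$, such that any two points lie in exactly one block. It is a $\BIBD(v,k,1)$ if $K=\{k\}$. Throughout, $\mathcal D$ is a $\PBD(v,K,1)$ with $n$ blocks, $K\subseteq\{2,\dots,k\}$, and every point lies in exactly $r\ge3$ blocks.

\begin{construction}[\cite{BO,FMT}]\label{con}
Let $\rho\in\{r,r+1\}$ and $N=v\rho$.
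\begin{itemize}
\item For each point $x$, choose a Hadamard matrix $H_x$ of order $\rho$.
\item Assign distinct row indices $\mu(x,B)$ of $H_x$ to the $r$ blocks $B$ containing $x$.
\item Write $z\in\mathbb C^N$ as $(z_x)$ with each $z_x\in\mathbb C^\rho$, and define the $n\times N$ matrix $\Phi$ by
\[(\Phi z)_B=\frac1{\sqrt\rho}\sum_{x\in B}(H_xz_x)_{\mu(x,B)}.\]
\end{itemize}
\end{construction}

For $\rho=r$ this is the matrix studied in \cite{BCHO}. For $\rho=r+1$ one row of each $H_x$ is unused, and if $\mathcal D$ is a BIBD then $\Phi$ is a Steiner ETF, with columns of norm $\sqrt{r/\rho}$. The assignments $\mu(x,B)$ may be fixed arbitrarily in all that follows.

\begin{remark}\label{params}
The rows of $\Phi$ are orthogonal and row $B$ has norm $\sqrt{|B|}$, so $\|\Phi\|\le\sqrt k$. Counting the points on the blocks through one point gives $r+1\le v\le kr$. In any list of $r$ points, the $i$th lies in at least $r-i+1$ blocks containing no earlier point. Also, the block sizes sum to $vr$. Hence
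\[\rho\le\tfrac12r(r+1)\le n\le N\le k\rho^2\qquad\text{and}\qquad N\le 2kn.\]
\end{remark}

Given $y\in\mathbb C^n$ and a noise level $\nu\ge0$, we decode by solving
\begin{equation}\label{BP}
\text{minimise }\|\hat z\|_1\quad\text{subject to}\quad \hat z\in\R^N,\quad \|\Phi\hat z-y\|\le\nu .
\end{equation}
We say that $\Phi$ has \emph{real $(\ell_1,t)$-recoverability} if each $t$-sparse $z\in\R^N$ is the unique solution for $y=\Phi z$ and $\nu=0$. This is impossible if $\Phi$ has a non-zero real $2t$-sparse null vector. In particular, it forces $t\le n$ when $N>2n$.

In \cite{BCHO}, $\Phi$ is converted into a real $2n\times2N$ matrix $\Phi_\R$, whose inputs encode arbitrary complex signals. Restricting to real signals amounts to keeping the odd-numbered columns of $\Phi_\R$. Our results therefore do not conflict with the upper bound in \cite{BCHO}.

Let $\sigma_t(z)$ be the $\ell_1$-distance from $z$ to the nearest $t$-sparse vector. The next lemma is standard (cf.\ \cite{KT}).

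\begin{lemma}\label{recovery}
Let $0<\kappa\le1$ and let $t_0$ be a positive integer. Suppose that $\|\Phi u\|\ge\kappa\|u\|$ for all $t_0$-sparse $u\in\R^N$, and let $t\le\kappa^2t_0/(64k)$ be a positive integer. If $z\in\R^N$ and $\|\Phi z-y\|\le\nu$, then every solution of \eqref{BP} satisfies
\[\|\hat z-z\|\le\frac{\sigma_t(z)}{\sqrt t}+\frac{4\nu}{\kappa}.\]
\end{lemma}

\begin{proof}
Let $w=\hat z-z$, and let $S$ index its $t_0$ entries of greatest magnitude. The other entries have magnitude at most $\|w\|_1/t_0$, so $\|w_{S^c}\|\le\|w\|_1/\sqrt{t_0}$. Also $\kappa\|w_S\|\le2\nu+\sqrt k\,\|w_{S^c}\|$. Thus
\[\|w\|\le\frac{2\nu}\kappa+\frac{2\sqrt k}{\kappa\sqrt{t_0}}\|w\|_1\le\frac{2\nu}\kappa+\frac{\|w\|_1}{4\sqrt t}.\]
Let $T$ index the $t$ entries of $z$ of greatest magnitude. From $\|z+w\|_1\le\|z\|_1$ we get $\|w_{T^c}\|_1\le\|w_T\|_1+2\sigma_t(z)$, and so $\|w\|_1\le2\sqrt t\,\|w\|+2\sigma_t(z)$. Substituting this above gives the result.
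\end{proof}

\section{Upper bounds for real signals}\label{upperSec}

Call a Hadamard matrix \emph{conjugation-closed} if the complex conjugate of each row is a scalar multiple of a row. Real Hadamard matrices have this property, as do character tables of abelian groups, including Fourier matrices. It is preserved when rows are permuted or multiplied by phases.

\begin{proposition}\label{fourier}
Suppose that every block of $\mathcal D$ has size at least $3$ and that every $H_x$ is conjugation-closed. Then $\Phi$ has a non-zero real null vector with at most $\rho(4\log n+7)$ non-zero entries. Hence real $(\ell_1,t)$-recoverability implies $t=O(\sqrt n\log n)$.
\end{proposition}

\begin{proof}
For a row $h$ of $H_x$, let $h'$ be the row proportional to $\bar h$. Let $E_h=E_{h'}$ be the real span of $\re h$ and $\im h$, placed in the coordinates of the point $x$. It has dimension $2$ if $h\ne h'$ and dimension $1$ otherwise. Every row of $H_x$ other than $h$ and $h'$ annihilates $E_h$, and the spaces for different pairs $\{h,h'\}$ are orthogonal.

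Form a graph whose vertices are the blocks. If $h\ne h'$ and both rows are used, join their blocks by an edge. For every other used row, attach a half-edge to its block. Each block $B$ has degree $|B|\ge3$. Suppose that $e$ edges and $f$ half-edges together meet $w$ vertices. The sum of their spaces has real dimension at least $2e+f$, and $\Phi$ maps it into a space of real dimension $2w$. So if $2e+f>2w$, there is a non-zero real null vector supported on at most $e+f$ points.

Take a breadth-first spanning tree of a component, and let $V_j$ be the set of vertices of depth at most $j$. Call the non-tree edges and the half-edges \emph{extras}, of weight $2$ and $1$ respectively. If the extras meeting $V_j$ have total weight at most $2$, then summing degrees gives
\[3|V_j|\le2(|V_j|-1)+(|V_{j+1}|-|V_j|)+2,\]
so $|V_{j+1}|\ge2|V_j|$. Thus for some $j\le\log n$ the extras meeting $V_j$ have weight at least $3$. Choose a minimal set of them with weight at least $3$. It has at most three members and at most four endpoints, each of depth at most $j+1$.

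The tree paths from these endpoints to the root form a subtree with $w$ vertices and $w-1\le4(j+1)$ edges. Together with the chosen extras, this gives $2e+f\ge2(w-1)+3>2w$ and $e+f\le4\log n+7$. The last assertion follows because $\rho\le\sqrt{2n}+1$ by Remark \ref{params}.
\end{proof}

\section{Recovery with twisted Hadamard matrices}\label{twistSec}

Let $s$ be a positive integer and let $\gamma,\ell\in(0,1]$. A scaled Hadamard matrix $U$ with imaginary part $J$ is \emph{$(s,\gamma,\ell)$-twisted} if the following hold.
\begin{itemize}
\item[(T1)] $\|Jz\|\ge\gamma\|z\|$ and $\|J^\top z\|\ge\gamma\|z\|$ for every real $s$-sparse vector $z$.
\item[(T2)] The orthogonal projection onto the column space of $J$ has all diagonal entries at most $\ell$.
\end{itemize}
We show that, when $\ell$ is small, one such matrix controls all real $s^2$-sparse signals. The first step is an uncertainty principle: the transform of a real vector cannot be both nearly real and nearly sparse.

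\begin{lemma}\label{uncertainty}
Suppose that $U$ satisfies {\rm(T1)}. For every real vector $z$ and every set $Q$ of at most $s$ row indices,
\[\|z\|\le\frac2\gamma\bigl(\|(Uz)_{Q^c}\|+\|Jz\|\bigr).\]
\end{lemma}

\begin{proof}
Let $w=Uz$ and $a=\re w_Q$. Then $w-a=w_{Q^c}+\ii(Jz)_Q$, so $\|w-a\|\le\|w_{Q^c}\|+\|Jz\|$. Since $U^*w=z$ is real, we have $\im(U^*(w-a))=J^\top a$. The vector $a$ is real and $s$-sparse, so $\gamma\|a\|\le\|w-a\|$. Hence $\|z\|=\|w\|\le(1+\gamma^{-1})\|w-a\|$.
\end{proof}

Next we choose row signs that separate the points. We use the matrix Chernoff method \cite{Tropp12}, derandomised by a potential function in the manner of Wigderson and Xiao \cite{WX}. It rests on a consequence of Lieb's concavity theorem \cite[Corollary 3.3]{Tropp12}: for a fixed symmetric matrix $M$ and a random symmetric matrix $X$,
\begin{equation}\label{lieb}
\E\tr\exp(M+X)\le\tr\exp(M+\ln\E\exp X).
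\end{equation}

\begin{lemma}\label{signs}
Suppose that $U$ has order $\rho$ and satisfies {\rm(T2)}, where $8k\ell\ln(3N)\le1$. In deterministic polynomial time we can obtain each $H_x$ by negating some rows of $\sqrt\rho\,U$, in such a way that
\[\sum_x\|Jz_x\|^2\le4\|\im(\Phi z)\|^2\qquad\text{for all }z\in\R^N.\]
\end{lemma}

\begin{proof}
Let $W$ be the column space of $J$, let $P$ be the orthogonal projection onto $W$, and let $\mathcal W=\bigoplus_xW\subseteq\R^N$. Write $\epsilon_{x,B}$ for the sign given to row $\mu(x,B)$ at the point $x$. Let $g_B\in\mathcal W$ have component $\epsilon_{x,B}P\mathbf e_{\mu(x,B)}$ at each $x\in B$, and zero components elsewhere. Then $\|g_B\|^2\le k\ell$. For $y=(Jz_x)_x\in\mathcal W$ we have $\im(\Phi z)_B=\langle g_B,y\rangle$. It therefore suffices to arrange that $\sum_Bg_Bg_B^\top\succeq\frac14I$. All operators and traces below are on $\mathcal W$.

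For each block $B$, take $|B|$ columns of a Sylvester Hadamard matrix of order less than $2|B|$, and let $(\epsilon_{x,B})_{x\in B}$ be a uniformly random row of this submatrix. Distinct signs in $B$ have product of mean zero. So, for $y\in\mathcal W$,
\[\sum_B\E\langle g_B,y\rangle^2=\sum_x\sum_{B\ni x}(y_x)_{\mu(x,B)}^2\ge(1-\ell)\|y\|^2.\]
Here we used that at most one row is unused at each point, and that $(y_x)_\mu^2=\langle P\mathbf e_\mu,y_x\rangle^2\le\ell\|y_x\|^2$.

Number the blocks from $1$ to $n$ and let $A_i=g_ig_i^\top/(k\ell)$. Since $0\preceq A_i\preceq I$, we have $\exp(-A_i)\preceq I-\frac12A_i$, and hence
\[\ln\E\exp(-A_i)\preceq\E\exp(-A_i)-I\preceq-\tfrac12\E A_i.\]
We fix the signs one block at a time, using the potential
\[\Psi_j=\tr\exp\Bigl(-\sum_{i\le j}A_i-\frac12\sum_{i>j}\E A_i\Bigr).\]
By \eqref{lieb} and the monotonicity of the trace exponential, the average of $\Psi_j$ over the choices for block $j$ is at most $\Psi_{j-1}$. The matrices being exponentiated have norm at most $n$. Evaluating each choice to polynomially many bits therefore finds one with $\Psi_j\le(1+\frac1n)\Psi_{j-1}$. At the end,
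\[\Psi_n\le3\Psi_0\le3N\exp\Bigl(-\frac{1-\ell}{2k\ell}\Bigr).\]
Thus every eigenvalue of $\sum_Bg_Bg_B^\top$ is at least $\frac12(1-\ell)-k\ell\ln(3N)\ge\frac14$.
\end{proof}

We now combine the two lemmas. The use of blocks that contain just one point of a given set follows the proof of \cite[Proposition 6]{BCHO}.

\begin{proposition}\label{global}
Let $U$ be $(s,\gamma,\ell)$-twisted of order $\rho$, where $8k\ell\ln(3N)\le1$, and choose the $H_x$ as in Lemma \ref{signs}. Then every real $s^2$-sparse vector $z$ satisfies
\[\|\Phi z\|\ge\frac{\gamma^2}{12\sqrt k}\|z\|.\]
\end{proposition}

\begin{proof}
Let $\delta=\|\Phi z\|$, so that $\sum_x\|Jz_x\|^2\le4\delta^2$. Let $T$ be the set of points $x$ for which $z_x$ is not $s$-sparse. Then $|T|\le s$. Write $z=z'+z''$, where $z''$ is the part of $z$ on the points of $T$. By (T1), $\|z'\|\le2\delta/\gamma$. Hence
\[\|\Phi z''\|\le\delta+\sqrt k\,\|z'\|\le3\sqrt k\,\delta/\gamma.\]

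For $x\in T$, let $Q_x$ consist of the row indices at $x$ that are unused or are assigned to a block containing another point of $T$. Any two points lie in just one block, so $|Q_x|\le1+(|T|-1)\le s$. Each entry of $Uz_x$ outside $Q_x$ is, up to sign, the entry of $\Phi z''$ at a block meeting $T$ only in $x$. All these blocks are distinct, so
\[\sum_{x\in T}\|(Uz_x)_{Q_x^c}\|^2\le\|\Phi z''\|^2.\]
Applying Lemma \ref{uncertainty} at each $x\in T$, and then the triangle inequality in $\R^T$, gives
\[\|z''\|\le\frac2\gamma\Bigl(\frac{3\sqrt k\,\delta}\gamma+2\delta\Bigr)\le\frac{10\sqrt k\,\delta}{\gamma^2}.\]
Adding the bound for $\|z'\|$ completes the proof.
\end{proof}

\section{A construction for twisted Hadamard matrices}\label{buildSec}

In this section $F$ is the scaled Sylvester matrix, with entries $2^{-m/2}(-1)^{\omega\cdot\xi}$ for $\omega,\xi\in\F_2^m$. It is real, symmetric and orthogonal. For $R\subseteq\F_2^m$, let $P_R$ be the projection onto the coordinates in $R$.

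\subsection{Rows of the Sylvester matrix}

We first need a small set of rows of $F$ that detects all sparse vectors. The method in this subsection is the spread-boosting argument of Guruswami, Lee and Razborov \cite{GLR}. Following Cheraghchi and Indyk \cite{CI}, we use linear hash functions so that the resulting constraints come from rows of $F$.

Raz, Reingold and Vadhan \cite{RRV} construct explicit strong extractors on $\F_2^m$ with error $\frac14$ whose seed length and entropy loss are both $O((\log m)^3)$. These are linear for each fixed seed (see also \cite{CDS}). Applied to the uniform distribution on a set $X$, they give the following, which is all that we use.

\begin{lemma}[\cite{RRV}]\label{extractor}
There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge2$, $p\ge C_0(\log m)^3$ and $1\le a\le m-p$ be integers. In time $2^{O(m)}$ we can list at most $2^p$ linear maps $\F_2^m\to\F_2^a$ such that each $X\subseteq\F_2^m$ with $|X|\ge2^{a+p}$ has $|h(X)|>2^{a-1}$ for some listed map $h$.
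\end{lemma}

\begin{lemma}\label{cosets}
Let $b>c\ge1$ be integers and let $Y$ be a subspace of $\F_2^m$ of dimension $2b$. In time $2^{O(m)}$ we can find a set $R_Y$ of size at most $2^{m+1-c}$ such that every real vector $u$ satisfies
\[\|P_{R_Y}Fu\|^2\ge2^{-c-1}\sum_Z\|u_Z\|^2.\]
The sum is over the cosets $Z$ of $Y$ on which $u$ has at most $2^{b-c-1}$ non-zero entries.
\end{lemma}

\begin{proof}
Choose an $\F_2$-linear surjection $\omega\mapsto(\alpha,\beta)$ from $\F_2^m$ to $\F_{2^b}\times\F_{2^b}$ with kernel $Y^\perp$, and an $\F_2$-subspace $\Theta$ of $\F_{2^b}$ of dimension $c$. Let $R_Y$ consist of those $\omega$ for which $\Tr(\theta\alpha\beta)=0$ for all $\theta\in\Theta$, where $\Tr$ is the trace to $\F_2$.

The matrix $M=FP_{R_Y}F$ is positive semidefinite, with entries
\[M_{\xi,\xi'}=2^{-m}\sum_{\omega\in R_Y}(-1)^{\omega\cdot(\xi+\xi')}.\]
Since $R_Y$ is a union of cosets of $Y^\perp$, this vanishes unless $\xi+\xi'\in Y$. In that case $\omega\cdot(\xi+\xi')=\Tr(\alpha_0\alpha+\beta_0\beta)$ for some pair $(\alpha_0,\beta_0)$, which is zero exactly when $\xi=\xi'$. Then
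\[M_{\xi,\xi'}=2^{-c}\sum_{\theta\in\Theta}2^{-2b}\sum_{\alpha,\beta}(-1)^{\Tr(\theta\alpha\beta+\alpha_0\alpha+\beta_0\beta)}.\]
For $\theta\ne0$, summing first over $\alpha$ shows that the inner sum is $\pm2^b$. So every entry of $M-2^{-c}I$ has magnitude at most $2^{-b}$. The diagonal entries give $|R_Y|\le2^m(2^{-c}+2^{-b})\le2^{m+1-c}$.

Finally, $\|P_{R_Y}Fu\|^2$ is the sum of the non-negative terms $u_Z^\top Mu_Z$ over all cosets $Z$ of $Y$. If $u_Z$ is $2^{b-c-1}$-sparse, its term is at least $2^{-c}\|u_Z\|^2-2^{-b}\|u_Z\|_1^2\ge2^{-c-1}\|u_Z\|^2$.
\end{proof}

\begin{lemma}\label{rows}
Let $m$ and $p$ be integers with $p\ge\max\{5,C_0(\log m)^3\}$ and $m\ge20p$. In time $2^{O(m)}$ we can find $R\subseteq\F_2^m$ with $|R|\le2^{m-p}$ such that $\|P_RFu\|\ge(m/p)^{-3p}\|u\|$ for every real $2^{m-20p}$-sparse vector $u$.
\end{lemma}

\begin{proof}
Say that $R$ has \emph{type} $(f,\gamma)$ if $\|P_RFu\|\ge\gamma\|u\|$ for all real $2^{m-f}$-sparse $u$. Enlarging $R$ preserves this property. We always use Lemma \ref{cosets} with $c=4p$. Begin with $R=R_Y$ for a subspace $Y$ of dimension $2\lfloor m/2\rfloor$. This has type $(f_0,2^{-3p})$, where $f_0=\lceil m/2\rceil+c+1\le\frac m2+5p$.

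Suppose that $R$ has type $(f,\gamma)$, where $f$ is an integer with $20p<f\le f_0$ and $\gamma\le1$. Put
\[a=m-f-p,\qquad b=\Bigl\lfloor\frac{f+p}2\Bigr\rfloor,\qquad f'=\Bigl\lceil\frac{f+p}2\Bigr\rceil+c+2\le\frac f2+5p.\]
Then $a\ge4p$, $b>c$ and $m-f'=a+b-c-2$. For each map $h$ from Lemma \ref{extractor}, choose a subspace $Y_h$ of $\ker h$ of dimension $2b$, and add $R_{Y_h}$ to $R$. We claim that the enlarged set has type $(f',2^{-3p}\gamma)$.

Let $u$ be real with support $S$, where $|S|\le2^{m-f'}$. Call a fibre of $h$ \emph{heavy} if it contains more than $2^{b-c-1}$ elements of $S$. Each $h$ has at most $2^{a-1}$ heavy fibres. Let $X$ be the set of elements of $S$ that lie in a heavy fibre of every $h$. Then $|h(X)|\le2^{a-1}$ for every $h$, so $|X|<2^{a+p}=2^{m-f}$.

Each coset of $Y_h$ lies in a fibre of $h$. So every element of $S\setminus X$ lies, for some $h$, in a coset of $Y_h$ containing at most $2^{b-c-1}$ elements of $S$. Summing the inequality of Lemma \ref{cosets} over $h$ gives
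\[\|u_{S\setminus X}\|\le A\|P_RFu\|,\qquad\text{where }A=2^{(p+c+1)/2}=2^{(5p+1)/2}.\]
As $u_X$ is $2^{m-f}$-sparse, we also have $\gamma\|u_X\|\le\|P_RFu\|+\|u_{S\setminus X}\|$. Hence $\gamma\|u\|\le(1+2A)\|P_RFu\|$. Since $p\ge5$ we have $1+2A\le2^{3p}$, and the claim follows.

Repeat this step until $f\le20p$. The quantity $f-10p$ is initially at most $m/2$ and is at least halved each time. The number $q$ of steps is thus at most $\lceil\log(m/(20p))\rceil$, so $q+1\le\log(m/p)$. The final constant is $2^{-3p(q+1)}\ge(m/p)^{-3p}$. We have used at most $(q+1)2^p\le2^{2p}$ sets $R_Y$, so $|R|\le2^{2p}2^{m+1-4p}\le2^{m-p}$.
\end{proof}

\subsection{Twisting}

We now multiply both the rows and the columns indexed by $R$ by an eighth root of unity. The imaginary part of the result is a sum of two terms of small rank, and a positivity argument shows that they cannot cancel.

\begin{lemma}\label{phases}
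Suppose that $\|P_RFu\|\ge\gamma_0\|u\|$ for all real $s$-sparse $u$. Let $D$ be the diagonal matrix with entries $e^{\pi\ii/4}$ on $R$ and $1$ elsewhere. Then the scaled Hadamard matrix $U_0=DFD$ satisfies {\rm(T1)} with $\gamma=\frac12\gamma_0^2$, and its imaginary part has rank at most $2|R|$.
\end{lemma}

\begin{proof}
Write $P=P_R$. Then $D=(I+\ii P)E$, where $E$ is diagonal with entries $1/\sqrt2$ on $R$ and $1$ elsewhere. Thus
\[J_0=\im U_0=E(PF+FP)E,\]
which is symmetric and has rank at most $2|R|$. Let $z$ be real and $s$-sparse. Then so is $u=Ez$, and
\[\langle Fu,(PF+FP)u\rangle=\|PFu\|^2+\|Pu\|^2\ge\gamma_0^2\|u\|^2.\]
By the Cauchy--Schwarz inequality, $\|(PF+FP)u\|\ge\gamma_0^2\|u\|$. Each factor $E$ reduces norms by a factor of at most $\sqrt2$, so $\|J_0z\|\ge\frac12\gamma_0^2\|z\|$.
\end{proof}

The rank bound gives (T2) on average over the rows. To obtain it in every row we use the generalised tensor product of Di\c t\u a \cite{Dita}.

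\begin{proposition}\label{twisted}
Let $m$ and $p$ be as in Lemma \ref{rows}. In time $2^{O(m)}$ we can construct an $(s,\gamma,\ell)$-twisted matrix $U$ of order $2^{m+p}$ with
\[s=2^{m-20p},\qquad\gamma=\tfrac12(m/p)^{-6p},\qquad\ell=2^{2-p},\]
such that the entries of $2^{(m+p)/2}U$ are eighth roots of unity.
\end{proposition}

\begin{proof}
Let $U_0$ and $J_0$ be given by Lemmas \ref{rows} and \ref{phases}. Let $P_0$ be the orthogonal projection onto the column space of $J_0$, which can be computed exactly over $\mathbb Q(\sqrt2)$. Number the rows so that the diagonal entries of $P_0$ satisfy $\ell_1\ge\dots\ge\ell_{2^m}$. Their sum is the rank of $J_0$, which is at most $2^{m-p+1}$.

Put $d=2^p$ and $g=2^{m-p}$. Let $\Pi$ be the permutation matrix that adds $g$ to row numbers modulo $2^m$, and let $G$ be the scaled Sylvester matrix of order $d$. Define
\[U=(G\otimes I)\diag(U_0,\Pi U_0,\dots,\Pi^{d-1}U_0).\]
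This is unitary and its $(i,j)$ block is $G_{ij}\Pi^jU_0$. So it is a scaled Hadamard matrix with the required entries. Its imaginary part $J$ is given by the same formula with $J_0$ in place of $U_0$.

Let $z=(z_0,\dots,z_{d-1})$ be real and $s$-sparse. Each $z_j$ is $s$-sparse, so $\|Jz\|^2=\sum_j\|J_0z_j\|^2\ge\gamma^2\|z\|^2$. Each $w_j=\Pi^{-j}\sum_iG_{ij}z_i$ is also $s$-sparse, and $\sum_j\|w_j\|^2=\|z\|^2$. So $\|J^\top z\|^2=\sum_j\|J_0^\top w_j\|^2\ge\gamma^2\|z\|^2$. This proves (T1).

The projection onto the column space of $J$ is
\[(G\otimes I)\diag(P_0,\Pi P_0\Pi^{-1},\dots,\Pi^{d-1}P_0\Pi^{1-d})(G\otimes I)^\top.\]
Each of its diagonal entries equals $\frac1d\sum_{j=0}^{d-1}\ell_{\mu+jg}$ for some $\mu\in\{1,\dots,g\}$. We have $\ell_\mu\le1$, and for $j\ge1$ the entry $\ell_{\mu+jg}$ is at most the average of $\ell_{(j-1)g+1},\dots,\ell_{jg}$. So each diagonal entry is at most $\frac1d(1+2^{m-p+1}/g)=3/d$. This proves (T2).
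\end{proof}

\section{Recovery of real signals at almost linear sparsity}\label{mainSec}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $\mathcal D$ be a $\PBD(v,K,1)$ with $n$ blocks, where $K\subseteq\{2,\dots,k\}$ and every point has replication number $r\ge3$. Suppose that $\rho\in\{r,r+1\}$ is a power of $2$, and put
\[\tau=\log k+(\log\log n)^3,\qquad L=\Bigl(2+\frac{\log n}\tau\Bigr)^{C\tau}.\]
Given $\mathcal D$, we can find in deterministic polynomial time Hadamard matrices $H_x$ of order $\rho$, with eighth roots of unity as entries, for which the matrix $\Phi$ of Construction \ref{con} satisfies the following. If $t\le n/L$ is a positive integer, $z\in\R^N$ and $\|\Phi z-y\|\le\nu$, then every solution $\hat z$ of \eqref{BP} has
\[\|\hat z-z\|\le\frac{\sigma_t(z)}{\sqrt t}+L\nu.\]
In particular, $\Phi$ has real $(\ell_1,t)$-recoverability for all $t\le n/L$.
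\end{theorem}

\begin{proof}
If $L>n$ there is nothing to prove, and we may use Sylvester matrices. So suppose that $L\le n$. By Remark \ref{params} we have $\tau\ge2$ and
\begin{equation}\label{room}
C\tau\le\log L\le\log n\le\tau+2\log\rho.
\end{equation}
Put $p=\lceil(C_0+4)\tau\rceil$ and $m=\log\rho-p$. If $C$ is large enough, then \eqref{room} gives $m\ge20p$ and $k\le n$. Also $p\ge\tau+8$, and $p\ge C_0(\log m)^3$ because $m\le\log n$. So Proposition \ref{twisted} supplies an $(s,\gamma,\ell)$-twisted matrix of order $\rho$, in time polynomial in $\rho$.

Since $N\le k\rho^2\le n^3$, we have $\ln(3N)\le4\log n$. Hence
\[8k\ell\ln(3N)\le2^{7-p}k\log n\le2^{7-p+\tau}\le1.\]
Choose the $H_x$ by Lemma \ref{signs}. By Proposition \ref{global}, the hypothesis of Lemma \ref{recovery} holds with
\[t_0=s^2=\frac{\rho^2}{2^{42p}}\ge\frac n{2^{42p}k},\qquad\frac1\kappa=\frac{12\sqrt k}{\gamma^2}=48\sqrt k\,(m/p)^{12p}.\]
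That lemma gives the result provided that $L\ge64\cdot2^{42p}k^2\kappa^{-2}$. This holds for a large enough absolute constant $C$, because $k\le2^\tau$, $p=O(\tau)$ and $m/p\le(\log n)/\tau$.
\end{proof}

If $k=n^{o(1)}$, then $\tau=o(\log n)$ and so $L=n^{o(1)}$. If $k$ is bounded, then $\log L=O((\log\log n)^4)$. When all blocks have size at least $3$ we have $N\ge3n$, so no choice of Hadamard matrices allows $t>n$. The exponent in $t=n^{1-o(1)}$ is then best possible.

\begin{example}
For $j\ge2$, the lines of $\PG(j,2)$ form a $\BIBD(2^{j+1}-1,3,1)$ with $r=2^j-1$. Taking $\rho=2^j$ in Theorem \ref{main} gives, in deterministic polynomial time, a Steiner ETF with $N>3n$. The $2^j=O(\sqrt n)$ columns at any one point are linearly dependent over $\mathbb C$. Nevertheless, the frame recovers every real vector of sparsity $n\exp(-O((\log\log n)^4))$.

For $\rho=r$ we may use the Bose triple systems on $2\cdot4^j+1$ points, which have $r=4^j$. Any fixed block size is also possible. By Wilson's theorem \cite{Wilson}, a $\BIBD((k-1)r+1,k,1)$ exists for all sufficiently large $r$ with $k\mid r(r-1)$. For each $k$, infinitely many powers of $2$ satisfy this condition, and they give matrices with $N=kn$.
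\end{example}

\begin{remark}
Although $\Phi$ takes $n$ complex measurements, these amount to only $(1+o(1))n$ real ones. Indeed, (T2) bounds the rank of $J$ by $\ell\rho$. So, when $L\le n$, the rank of $\im\Phi$ is at most $\ell N\le n/(4\ln(3N))$.
\end{remark}

\begin{remark}
Theorem \ref{main} gives nothing for projective planes, whose blocks have size about $\sqrt n$, and it needs a Hadamard order that is a power of $2$. We do not know whether these restrictions can be removed. We also do not know whether, for fixed $k\ge3$, some choice of Hadamard matrices recovers all real vectors of sparsity proportional to $n$.
\end{remark}

\end{document}
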